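# A lower bound on the number of cycles needed to integrate inconsistent data by GEMA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Vomlel's algorithm GEMA builds a joint distribution from possibly inconsistent marginals by decreasing a convex criterion, the I-aggregate. We ask how many cycles it needs when the model is decomposable with two cliques, the cliques are fitted first, and the start is uniform. In this setting GEMA is an exact EM algorithm and its values converge to the global minimum. Nevertheless, we construct inconsistent input sets with zero entries, made of a constant number of tables on n binary variables, for which it stays a constant above the minimum for $2^{2^{\Omega(n)}}$ cycles. This is exponential in a fixed power of the input size, even with counts written in unary. Without the phase that restores factorization, $O(n)$ steps give the same accuracy.*

KEYWORDS: *Knowledge integration, Inconsistent data, EM algorithm, Decomposable models, Lower bounds*

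## 1. Introduction

This paper is about the cost of merging contradictory tables into one probabilistic model. Let $P_1,\dots,P_k$ be distributions on subsets $E_1,\dots,E_k$ of a finite set of discrete variables with joint state space $\mathbb X$. Let $w_1,\dots,w_k$ be positive weights with sum 1. Vomlel [VOM 04] proposed to look for a joint distribution $Q$ minimizing the *I-aggregate*

$$\psi(Q)=\sum_{\ell=1}^k w_\ell\, I(P_\ell\parallel Q^{E_\ell}).$$

Here $I$ is the I-divergence, with natural logarithms, and $Q^{E}$ is a marginal of $Q$. We write $\psi^\star$ for the minimum of this convex function.

His algorithm GEMA repeats a cycle of two phases. The first averages I-projections. The second restores factorization by one pass of the iterative proportional fitting procedure (IPFP) [DEM 40]. He proved that the values of $\psi$ converge, and that a cycle costs time proportional to $k$ times the total size of the clique tables. He left open when the limit is the minimum, and he observed slow convergence near the optimum.

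We show that the bound for one cycle cannot be extended to a polynomial bound for the whole computation. This is so even at constant accuracy, and even where convergence to the minimum is guaranteed. The delay is caused by the second phase, as the following example suggests.

EXAMPLE 1. — Take a product measure on a $2\times2$ table with almost all its mass on $(L',R')$. Multiply it alternately by the factors in Table 1 and by their transpose. The mass of $(L,R)$ grows by the factor $1.1$ in each step.

Table 1. *Factors used in the odd steps*

| | $R$ | $R'$ |
|---|---|---|
| $L$ | 1.10 | 0.55 |
| $L'$ | 1.45 | 0.90 |

Now replace the measure, after each step, by the product measure with the same marginals. The mass of $(L,R)$ is then multiplied by about $0.55\cdot1.45/0.9<1$. This state persists, because in two steps the odds of $L$ and of $R$ are multiplied by about $0.55\cdot1.45/0.9^2<1$.

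In GEMA the factors are determined by the current distribution, so the algorithm must produce the alternation itself. We build many traps of this kind. They open one after another at geometrically growing times, and each opening reverses the factors of the traps that are still waiting. The result is Theorem 12.

GEMA belongs to the family of EM algorithms for log-linear models [DEM 77, MEN 93, LAU 95]. For EM in exponential families, Kunstner, Kumar and Schmidt [KUN 21] give an $O(1/t)$ rate for approximate stationarity. Their corresponding bound on the optimality gap needs convexity in the natural parameters, which convexity in $Q$ does not supply. Exponential lower bounds in which each gadget delays the next are known for $k$-means [VAT 11] and for softmax policy gradient [LI 21], and we follow that general plan. The loss caused by fluctuating factors is familiar from population genetics [HAL 63]. Gadgets that compute with prices are used in hardness proofs for market equilibria [CHE 09]. We know of no earlier superpolynomial lower bound on the number of cycles of GEMA on decomposable models.

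Section 2 describes GEMA for two cliques and gives upper bounds for comparison. Section 3 defines a network that controls the traps, and Section 4 turns it into an input set. Section 5 states the lower bound. All proofs are collected in the appendix.

## 2. GEMA for two cliques

A *cell* $z$ is a positive entry of some table $P_\ell$. We identify it with the event that the variables in $E_\ell$ take the corresponding values. Its *weight* is $w(z)=w_\ell P_\ell(z)$. Thus $\psi(Q)=\text{const}-\sum_z w(z)\log Q(z)$.

DEFINITION 2. — *Given $Q_t$, the price of a cell $z$ is $r_t(z)=w(z)/Q_t(z)$. Put $g_t(x)=\sum_{z\ni x}r_t(z)$. A cycle of GEMA first computes $\widetilde Q_t=Q_t\,g_t$. Then, starting from $Q=Q_t$, it replaces $Q$ by $Q\cdot\widetilde Q_t^{E_\ell}/Q^{E_\ell}$ for $\ell=1,\dots,k$, with $0/0=0$. The result is $Q_{t+1}$.*

This is the algorithm of [VOM 04], indexed by cycles. The initial distribution will always be uniform.

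DEFINITION 3. — *An input set has two cliques if the variables split into groups $A,B,C$ such that $E_1=A\cup B$, $E_2=B\cup C$, and every other $E_\ell$ is contained in $E_1$ or in $E_2$.*

Such a system is decomposable. Factorization with respect to it means only that $A$ and $C$ are independent given $B$.

LEMMA 4. — *For an input set with two cliques,*

$$Q_{t+1}(a,b,c)=\widetilde Q_t(a,b)\,\widetilde Q_t(b,c)/\widetilde Q_t(b).\qquad[1]$$

*Hence every event $S$ determined by $(A,B)$, or by $(B,C)$, satisfies*

$$Q_{t+1}(S)=\sum_z r_t(z)\,Q_t(S\cap z)=\sum_z w(z)\,Q_t(S\mid z).\qquad[2]$$

In particular, all prices are at most 1 after the first cycle. Formula [1] is the exact M-step of EM, so further passes of IPFP would change nothing.

LEMMA 5. — *For an input set with two cliques and the uniform start:*

*(a) $\psi(Q_t)$ decreases to $\psi^\star$.*

*(b) If $P_1,P_2$ are strictly positive and their cells have weight at least $w_*$, then $\psi(Q_{t+1})-\psi^\star\le 36/(w_*^2t)$.*

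*(c) If the second phase is omitted, the excess over $\psi^\star$ after $t$ steps is at most $(\log|\mathbb X|)/t$.*

The lemma serves only for comparison. The procedure in (c) is due to Matúš [VOM 04, Remark 25], and its bound follows from the classical argument of [CSI 84, VAR 85]. An analogue of (a) for fixed rewards in Markov decision processes is proved in [ŠTR 22].

## 3. A network that computes with prices

We fix the constants

$$\delta=10^{-2},\quad \xi=10^{-5},\quad \lambda=\tfrac12+\xi,\quad \rho=\log(1+2\xi),\quad \kappa=\log\frac{1-2\xi}{1-\delta^2},\quad K=1+\frac\kappa\rho .$$

Note that $8\xi\le\kappa\le9\xi$. We also fix an integer $p$ such that $\tau=K^{1/p}\le1+\xi$.

The construction has two parameters: a large constant $M$, and the number $N$ of traps, which is even and large in terms of $M$. Constants in $O(\cdot)$ depend on neither. Put

$$t_0=\lceil M\log N\rceil,\qquad t_j=\tau^jt_0,\qquad \varphi_j(t)=\max\{-\kappa t,\ \rho(t-t_j)\}\qquad(1\le j\le N).$$

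Trap $j$ will have two *main cells* $L_j,R_j$ and two *decoys* $L'_j,R'_j$. These four cells are its *ports*. We want $\log Q_t(L_j\cap R_j)$ to follow $\varphi_j(t)$ until the trap opens, near time $t_j$. Opening will lower the prices of its main cells from $\lambda$ to $1/2$.

*Stage* $i\in\{0,\dots,N\}$ is the period in which exactly the traps $1,\dots,i$ are open. In stage $i$ we want the prices of $L'_j,R'_j$ to be

$$(F_j(i),G_j(i))=\begin{cases}\big(\tfrac12-\xi+(-1)^i\delta,\ \tfrac12-\xi-(-1)^i\delta\big)&\text{if } i<j-p,\\[2pt] \big(\tfrac12-\delta,\ \lambda\big)&\text{if } i\ge j-p.\end{cases}\qquad[3]$$

So trap $j$ is held by alternation until trap $j-p$ opens, and is then released. We describe the left network, which computes the $F_j$. The right network is the same with $R,G$ in place of $L,F$.

DEFINITION 6. — *A node $z$ has a factor $\lambda_z\in(0,1]$ and a list of input sets, which are sets of nodes. It is a source if its only input set is empty, and a gate otherwise. The main cells $L_1,\dots,L_N$ are sources with factor $\lambda$. In stage $i$ their ideal prices are $r^\circ(L_h)=\lambda-\xi\mathbf 1_{h\le i}$. Every other node has the ideal price*

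$$r^\circ(z)=\lambda_z\Big(1-\max_{\mathcal I}\sum_{y\in\mathcal I}r^\circ(y)\Big),$$

*where $\mathcal I$ runs over the input sets of $z$.*

We use the following notation.

- $\langle y_1,\dots,y_d\rangle$ is a new gate with factor 1 and the single input set $\{y_1,\dots,y_d\}$.
- $[\theta]$ is $\langle y\rangle$ for a new source $y$ with factor $1-\theta$. Its ideal price is $\theta$.
- $L_0$ and $L_{N+1}$ stand for new sources with factors $1/2$ and $\lambda$, respectively.

Every occurrence of an expression creates new nodes. Only $L_1,\dots,L_N$ are shared. Define

$$\operatorname{down}(h)=\big\langle\langle L_h\rangle,[\tfrac12-\xi]\big\rangle,\qquad \operatorname{up}(h)=\big\langle \operatorname{down}(h),[1-3\xi]\big\rangle .$$

Their ideal prices are $\xi(2-\mathbf 1_{h\le i})$ and $\xi(1+\mathbf 1_{h\le i})$. For each trap $j$ we then build three gates.

1. The *selector* has factor 1 and input sets $\mathcal I_0,\dots,\mathcal I_N$. The set $\mathcal I_h$ consists of $10^4$ copies of $\operatorname{up}(h)$, $10^4$ copies of $\operatorname{down}(h+1)$, and $[\frac43(1-F_j(h))-0.4]$.
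2. The *limiter* has factor $3/4$, and its only input is the selector.
3. The *decoy* is $L'_j=\langle\text{limiter}\rangle$.

In stage $i$ the ideal prices in $\mathcal I_h$ sum to $\frac43(1-F_j(h))-0.1\cdot\mathbf 1_{h\ne i}$. Since $F_j$ and $G_j$ take values in $[0.48,0.52]$, this is at least $0.64$ for $h=i$ and at most $0.60$ otherwise. Hence $r^\circ(L'_j)=F_j(i)$. All ideal prices are at least $\xi$.

If we ignore the indices $j,h$ but distinguish the copies, the gates occupy a bounded number of positions in these expressions. Give the main cells *level* 0 and the other sources level 1. Give the positions distinct levels $2,\dots,\Lambda$, so that each gate has a higher level than its inputs. Use the same levels on both sides.

A *block* of $z$ is a set $\{z\}\cup\mathcal I$, where $\mathcal I$ is an input set of $z$. Two nodes are *adjacent* if they lie in a common block. Two members of one input set are *siblings*.

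## 4. The input set

The *type* of trap $j$ is $\min(j,p+1)$. The *kind* of a node consists of its side, its level and, for a port, the type of its trap. There is one table for each kind, in addition to $P_1$ and $P_2$. Thus $k$ is an absolute constant. We take $w_\ell=1/k$.

**Variables.** The group $A$ has one variable $A_{\sigma\sigma'}$ for each unordered pair of left kinds, including $\sigma=\sigma'$. Its values include a spare value $*$ and the connected components of the adjacency graph induced on the nodes of kinds $\sigma,\sigma'$. We add unused values so that there are at least $e^{t_0}$ in all. The group $C$ is defined in the same way from the right network.

The group $B$ consists of:

- a variable $D$ with values including $0,\dots,k$;
- a variable $J$ with values including $1,\dots,N$;
- binary variables $W,Y_0,Z_0$;
- for each type, four variables $Y_1,Y_2,Z_1,Z_2$ with values $0,\dots,q_j-1$.

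Here $q_j$ is the least power of two that is at least $e^{-\varphi_j(t_0)/3}$. It depends only on the type, because $\varphi_j(t_0)=-\kappa t_0$ for $j\ge p$. When discussing trap $j$ we always mean the four variables of its type.

**Nodes as cells.** A left node $z$ of kind $\sigma$ requires $D=0$. For every left kind $\sigma'$ it requires $A_{\sigma\sigma'}$ to be the component of $z$. Right nodes do the same with $C$. Table 2 lists the remaining requirements. Nodes of one kind fix the same variables, and these are the variables of their table.

Table 2. *Further requirements on $B$*

| Node | Requirements |
|---|---|
| left, not a port | $W=0,\ Z_0=1$ |
| right, not a port | $W=1,\ Y_0=1$ |
| $L_j$ | $J=j,\ Y_0=Y_1=Y_2=0$ |
| $L'_j$ | $J=j,\ Y_0=Y_1=Y_2=0,\ Z_2=0$ |
| $R_j$ | $J=j,\ Z_0=Z_1=Z_2=0$ |
| $R'_j$ | $J=j,\ Z_0=Z_1=Z_2=0,\ Y_2=0$ |

Trap $j$ occupies the event

$$\Omega_j=\{D=0,\ J=j,\ Y_0=Y_1=Y_2=Z_0=Z_1=Z_2=0\}.$$

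**Anchors and fillers.** Each left block has an *anchor*, which is a cell of $P_1$, that is, one value of $(A,B)$. It satisfies the requirements of all nodes in the block, and has $W=0$, $Z_0=1$. Its remaining variables in $A$ equal $*$, and its remaining variables in $B$ are chosen arbitrarily. Right blocks have anchors in $P_2$, defined symmetrically with $W=1$, $Y_0=1$. Each table $P_\ell$ also has one *filler* cell, with $D=\ell$.

**Counts.** A node of level $e$ gets the count $M_0N^{4(\Lambda+1-e)}$. If $\lambda_z<1$, then $z$ has just one block, and its anchor gets $1/\lambda_z-1$ times the count of $z$. All other anchors get the count 1. The constant $M_0$ clears denominators. The fillers bring the total of each table to $2N$ times the count of a main cell, which is possible for large $N$. Normalizing the tables gives $P_1,\dots,P_k$.

A main cell has weight $w=1/(2kN)$. Put $\mu=N^{-2}$, and let $\nu$ be $\mu$ times the weight of a cell of count 1. Then $\log(1/\nu)=O(\log N)$, so $e^{-t_0}\le\nu$ for large $M$.

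Call a cell *light for a node $z$* if it is a node of higher level, an anchor of such a node's block, or an anchor of count 1. There are $O(N^2)$ cells, so the cells light for $z$ have total weight $O(\mu\,w(z))$. This also bounds their contribution to [2].

LEMMA 7. — *The anchors are well defined, and the following hold.*

*(a) Two distinct nodes on the same side meet if and only if they are adjacent. An anchor is contained in the nodes of its block and meets no other cell. A filler meets no other cell.*

*(b) A left node meets a right node only if both are ports of one trap $j$, and then their intersection lies in $\Omega_j$. Only the four ports of trap $j$ meet $\Omega_j$.*

*(c) Let $z$ be a gate and $x\in z$. The nodes of lower level on the same side that contain $x$ either lie in one input set of $z$ or are all siblings of $z$.*

*(d) Under the uniform distribution, a node has probability at most $e^{-t_0}$ given any other node.*

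## 5. The number of cycles of GEMA

In Lemmas 8, 9 and 11 we shift the time index, so that $Q_{t_0-1}$ is uniform and $Q_{t_0}$ is the result of the first cycle. The first lemma says that GEMA evaluates the network quickly.

LEMMA 8. — *There is $\Delta=O(\log N)$ with the following property. Suppose that $Q_s(L'_j\cap\Omega_j)\le\nu$ for $t_0\le s\le t$. Then $r_t(L'_j)\ge1/5$. Suppose also that $t\ge t_0+\Delta$, and that throughout $[t-\Delta,t]$ the prices of $L_1,\dots,L_N$ are within $O(\mu)$ of their ideal prices in stage $i$. Then $r_t(L'_j)=F_j(i)+O(\mu)$. The same holds on the right.*

Next we describe one trap, omitting its index $j$.

- Let $u_t,u'_t,v_t,v'_t$ be the prices of $L,L',R,R'$.
- Let $\pi_t,\pi'_t,\pi^0_t$ be the probabilities, given $\Omega$, of $L$, of $L'$, and of neither. Define $\chi_t,\chi'_t,\chi^0_t$ in the same way on the right.
- Put $\omega_t=Q_t(\Omega)$ and $m_t=Q_t(L\cap R)$.
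- Put $\alpha_t=\pi_tu_t+\pi'_tu'_t$ and $\beta_t=\chi_tv_t+\chi'_tv'_t$.

LEMMA 9. — *We have $m_t=\omega_t\pi_t\chi_t$. One cycle multiplies $\omega,\pi,\pi',\pi^0$ by*

$$\alpha+\beta,\qquad\frac{u+\beta}{\alpha+\beta},\qquad\frac{u'+\beta}{\alpha+\beta},\qquad\frac{\beta}{\alpha+\beta},\qquad[4]$$

*respectively, and acts symmetrically on $\chi,\chi',\chi^0$. It multiplies $m$ by*

$$\frac{(u+\beta)(\alpha+v)}{\alpha+\beta}=u+v+\frac{(u-\alpha)(v-\beta)}{\alpha+\beta}.\qquad[5]$$

*At time $t_0$ each of $\log\omega,\log\pi,\log\chi$ equals $\varphi_j(t_0)/3+O(\log N)$. At that time also $\pi',\chi'\ge N^{-O(1)}$ and $\pi^0,\chi^0\le1/2$.*

The last term in [5] is the effect of the second phase. While the decoy prices alternate, it changes the growth factor from $e^{\rho}$ to $e^{-\kappa}$. After the release it is negligible.

DEFINITION 10. — *The opening time $T_j$ is the first $t\ge t_0$ with $Q_t(L_j\cap R_j)\ge\mu w$, or $\infty$ if there is none.*

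LEMMA 11. — *If $M$ is a sufficiently large constant and $N$ is large, then $T_1<\dots<T_N<\infty$ and $T_j\ge t_j/2$. For $t_0\le t\le T_j$ the prices of $L_j$ and $R_j$ are $\lambda+O(\mu)$.*

We now count cycles from 0 again and state the main result.

THEOREM 12. — *There are constants $k\in\mathbb N$ and $\varepsilon,\gamma>0$ such that, for every sufficiently large $n$, there is an inconsistent input set $\{P_1,\dots,P_k\}$ with two cliques on $n$ binary variables with the following properties. The $P_\ell$ are empirical distributions of samples of a common size at most $2^n$. With equal weights and the uniform start, GEMA satisfies*

$$\psi(Q_t)-\psi^\star\ \ge\ \varepsilon\qquad\text{for all } t\le 2^{2^{\gamma n}}.$$

REMARK 13. — On the same input, the first phase alone brings the excess below $\varepsilon$ in $O(n)$ steps, by Lemma 5(c). Taking once, at the end, the conditionally independent distribution with the same clique marginals gives a factorizing distribution with the same value of $\psi$. Since $|\mathbb X|\le|\mathbb X^{E_1}|\,|\mathbb X^{E_2}|$, this takes a number of arithmetic operations polynomial in the size of the clique tables. The delay therefore comes from restoring factorization in every cycle.

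## 6. Conclusions

Decomposability, a uniform start, an exact M-step and convergence to the global minimum do not together make GEMA a polynomial algorithm. The inputs of Theorem 12 have at most $k2^n$ entries and observations, so the number of cycles is exponential in a fixed power of their unary size. By Lemma 5(b), zero entries in the clique tables are necessary for such an example with two cliques.

This is a worst-case asymptotic result. We have not optimized the constants: $k$ is very large, and $\varepsilon$ and $\gamma$ are very small. The cliques grow with $n$. We leave open whether a superpolynomial bound holds on decomposable models with clique tables of bounded size, or with consistent inputs.

## A. Proofs

PROOF OF LEMMA 4. — By induction, $A$ and $C$ are independent given $B$ under $Q_t$. Fitting $E_1$ gives $\widetilde Q_t(a,b)Q_t(c\mid b)$. Fitting $E_2$ then gives [1]. This distribution has both clique marginals of $\widetilde Q_t$, so the remaining steps do nothing, and [2] follows. In particular $Q_{t+1}(z)\ge w(z)$, so the prices remain defined. ■

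PROOF OF LEMMA 5. — Jensen's inequality, applied within each cell as in [VOM 04, Lemma 19], gives

$$\psi(Q_t)-\psi(Q_{t+1})\ \ge\ \sum_x\widetilde Q_t(x)\log\frac{Q_{t+1}(x)}{Q_t(x)}\ =\ I(Q_{t+1}\parallel Q_t).\qquad[6]$$

The equality holds because the logarithm is a function of $(a,b)$ plus a function of $(b,c)$. If $Q^\star$ is a minimizer, then $\log y\le y-1$ gives

$$\psi(Q_t)-\psi^\star=\sum_zw(z)\log\frac{Q^\star(z)}{Q_t(z)}\le\max_xg_t(x)-1.\qquad[7]$$

Write $g_t=g^1_t(a,b)+g^2_t(b,c)$. By conditional independence, on the support of $Q_t$,

$$g_t=\mathbb E[g_t\mid a,b]+\mathbb E[g_t\mid b,c]-\mathbb E[g_t\mid b].\qquad[8]$$

(a) By [6] and Pinsker's inequality, $\|Q_{t+1}-Q_t\|_1\to0$. Let $Q$ be a limit point, with associated function $g$. Then $Qg$ and $Q$ have the same clique marginals, so [8] gives $g=1$ on the support of $Q$. Two limit points $Q,Q'$ with the same support therefore satisfy

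$$\sum_zw(z)\Big(\frac{Q'(z)}{Q(z)}+\frac{Q(z)}{Q'(z)}-2\Big)=0,$$

and so have the same prices. Thus the bounded sequence of price vectors has finitely many limit points, and its increments tend to zero. It converges, and hence $g_t^1\to g^1$ and $g_t^2\to g^2$.

Fix $b$ with $\max_ag^1(a,b)+\max_cg^2(b,c)>0$. A point that lies in a cell never gets probability zero, so $Q_t(b)>0$ for all $t$. We claim that $\mathbb E[g^1_t\mid b]\to\max_ag^1(a,b)$. This is clear if the maximum is zero. Otherwise let $a^*$ attain it, so that $Q_t(a^*,b)>0$. For a nonmaximizing $a$, the ratio $Q_t(a,b)/Q_t(a^*,b)$ is multiplied by

$$\frac{g^1_t(a,b)+\mathbb E[g^2_t\mid b]}{g^1_t(a^*,b)+\mathbb E[g^2_t\mid b]},$$

which is eventually below a constant less than 1. This proves the claim, and the same holds for $g^2$. Hence $Q_{t+1}(b)/Q_t(b)\to\max_{a,c}(g^1+g^2)$. This limit cannot exceed 1, and [7] finishes the proof.

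(b) Let $e_t=\psi(Q_t)-\psi^\star$ and $t\ge1$. Each conditional expectation in [8] is a ratio of a marginal of $Q_{t+1}$ to the same marginal of $Q_t$, with denominator at least $w_*$. By [7], Pinsker's inequality and [6],

$$e_t\le\frac3{w_*}\|Q_{t+1}-Q_t\|_1\le\frac6{w_*}\sqrt{e_t-e_{t+1}}.$$

So $1/e_{t+1}\ge1/e_t+w_*^2/36$, unless $e_{t+1}=0$.

(c) Now $Q_{t+1}=Q_tg_t$, and [6] still holds. Let $r^\star$ be the prices at $Q^\star$. Optimality gives $\sum_{z\ni x}r^\star(z)=1$ on the support of $Q^\star$. There, by Jensen's inequality, $\log g_t(x)\ge\sum_{z\ni x}r^\star(z)\log(r_t(z)/r^\star(z))$. Averaging over $Q^\star$ gives

$$I(Q^\star\parallel Q_t)-I(Q^\star\parallel Q_{t+1})\ge\psi(Q_t)-\psi^\star .$$

Sum over $t$, and use monotonicity and $I(Q^\star\parallel Q_0)\le\log|\mathbb X|$. ■

PROOF OF LEMMA 7. — Adjacent nodes have different kinds. Every edge has an end that is a gate other than a selector, and the neighbours of such a gate have pairwise different kinds. So every component of a graph induced on two kinds is a star or a single node. Two nodes of different kinds therefore agree on their common variable $A_{\sigma\sigma'}$ exactly when they are adjacent. Nodes of one kind $\sigma$ disagree on $A_{\sigma\sigma}$.

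The requirements on $B$ within a left block are compatible with each other and with $W=0$, $Z_0=1$. Hence the anchors exist. The variables $A_{\sigma\sigma}$ separate a left anchor from the other left anchors and from the left nodes outside its block. The variables $W,Z_0$ separate it from all right cells. The right side is symmetric, and $D$ isolates the fillers. This proves (a). Part (b) is read from Table 2.

For (c), the nodes in question are adjacent to $z$ and to each other, and so are inputs or siblings of $z$. Only main cells are shared between expressions, and no two siblings have the same source as an input. Hence members of different input sets of $z$ are not adjacent, and no input of $z$ is adjacent to a sibling of $z$.

For (d), a left node of kind $\sigma$ fixes $A_{\sigma\sigma}$. Any other node either contradicts this value or leaves the variable free. The right side is symmetric. ■

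PROOF OF LEMMA 8. — By [2], a node $y$ with $\lambda_y<1$ receives its own weight and that of its anchor in every cycle. So its price is at most $\lambda_y$ from time $t_0$ on. In particular a limiter has price at most $3/4$.

For $z=L'_j$, the right ports contribute at most $2\nu$ to [2] at the times $t_0\le s\le t$. Hence

$$Q_{s+1}(z)\le(1+O(\mu))w(z)+\tfrac34Q_s(z).$$

By Lemma 7(d), $Q_{t_0}(z)\le(1+O(\mu))w(z)$. Induction gives $Q_t(z)\le5w(z)$, which is the first claim.

For the second claim we use induction on the level, over the nodes of the expression for $L'_j$. A source of level 1 meets only itself, its anchor and light cells, so its price is always $\lambda_z+O(\mu)$. Let $z$ be a gate. Suppose that, from some time in $[t-\Delta,t]$ until $t$, the nodes of lower level have their ideal prices up to $O(\mu)$. We show that the same holds for $z$ after $O(\log N)$ further cycles. This suffices because the number of levels is bounded.

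Let $\mathcal I$ be the input set of $z$ with the largest ideal sum $U$. Then $\xi\le U\le1-\xi$. Put

$$S^+=z\cap\bigcap_{y\in\mathcal I}y,\qquad S^-=z\setminus S^+ .$$

By Lemma 7(c), the left nodes of lower level that contain a point of $S^+$ are exactly those of $\mathcal I$. At a point of $S^-$, the ideal prices of such nodes sum to at most $U-\xi$. Indeed, there are three cases.

- They form a proper subset of $\mathcal I$. Then at least $\xi$ is lost.
- They lie in another input set of a selector. Then at least $0.04$ is lost.
- They are siblings of $z$ in an input set of a gate $y$. Then $\lambda_z=\lambda_y=1$, and their sum is at most $1-r^\circ(y)-r^\circ(z)=U-r^\circ(y)$.

The anchor of $\{z\}\cup\mathcal I$ lies in $S^+$. The remaining cells that meet $z$, apart from $z$ itself, are light or are right ports. They contribute $O(\mu w(z))$ to [2]. Thus

$$Q_{s+1}(S^+)\ge\big(U+r_s(z)-O(\mu)\big)Q_s(S^+),$$

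$$Q_{s+1}(S^-)\le\big(U-\xi+r_s(z)+O(\mu)\big)Q_s(S^-)+O(\mu w(z)).$$

Put $\zeta_s=Q_s(S^-)/Q_s(S^+)$. Since $U+r_s(z)\le2$ and $w(z)\le Q_{s+1}(z)$, we get

$$\zeta_{s+1}\le(1-\xi/3)\,\zeta_s+O(\mu)(1+\zeta_{s+1}).$$

The anchor ensures $\zeta_s\le N^{O(1)}$ at all times $s\ge t_0$. So $\zeta_s=O(\mu)$ after $O(\log N)$ cycles. From then on [2] reads

$$Q_{s+1}(z)=w(z)/\lambda_z+(U+O(\mu))\,Q_s(z)+O(\mu w(z)).$$

This recursion contracts. After $O(\log N)$ more cycles, $r_s(z)=\lambda_z(1-U)+O(\mu)$. ■

PROOF OF LEMMA 9. — By Lemma 7, on $\Omega$ we have $g_t=u\mathbf 1_L+u'\mathbf 1_{L'}+v\mathbf 1_R+v'\mathbf 1_{R'}$. There the first two indicators are disjoint and depend only on $a$, and the last two are disjoint and depend only on $c$. By [1],

$$Q_{t+1}(b)=Q_t(b)\,\mathbb E[g_t\mid b],\qquad Q_{t+1}(a\mid b)=Q_t(a\mid b)\,\frac{\mathbb E[g_t\mid a,b]}{\mathbb E[g_t\mid b]},$$

and similarly for $c$. By induction from the uniform start, the conditional distributions are the same for all $b$ in $\Omega$. This gives $m=\omega\pi\chi$, [4] and [5].

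Let $w'$ be the weight of a decoy and $q=q_j$. Under the uniform distribution, $\Omega$ has probability $1/(2q^2)$ given one of its main cells and $1/(2q)$ given one of its decoys. Hence $\omega_{t_0}=w/q^2+w'/q$.

Half of this mass comes from the left ports, so $\pi^0\le1/2$. Also $Q_{t_0}(L'\cap\Omega)\ge w'/(2q)$. The half that comes from the right ports is uniform in $A$, so

$$\frac{w}{2q^2}\le Q_{t_0}(L\cap\Omega)\le\frac{w}{2q^2}+e^{-t_0}\omega_{t_0}.$$

Finally, $w,w'\ge N^{-O(1)}$, $e^{-t_0}\le1/q$, and $\log q=-\varphi_j(t_0)/3+O(1)$. The initial estimates follow, and the right side is symmetric. ■

PROOF OF LEMMA 11. — For $i\le0$ put $T_i=t_i=t_0$. Define

$$H_j=\rho(t_j-t_{j-p})=-\varphi_j(t_{j-p}),\qquad t'_j=t_{j-p}+\tfrac1{10}(t_j-t_{j-p}).$$

Each of $H_j$, $t_{j-p}$, $t'_j-t_{j-p}$ and $t_j-t'_j$ lies between two positive constant multiples of $t_j$.

We choose a small constant $\eta>0$, then $M\ge1/\eta$ large, then $N\ge M$ large. Constants in $O(\cdot)$ do not depend on $\eta$. Call a time $t$ *regular* if every trap $j$ satisfies:

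- (R1) If $t\le T_j$, then $|\log m_t-\varphi_j(t)|\le\eta t$.
- (R2) If $t\le T_{j-p}$, then $\pi_t,\chi_t\le\nu$.
- (R3) If $t\le t'_j$, then $\omega_t\le\nu$. If $t>t'_j$, then $1-\pi_t\le\nu$.

We shall use repeatedly that $\log(1/\nu)=O(t_0/M)$. By Lemma 9, $t_0$ is regular. Assume that $t_0,\dots,t$ are regular. We prove that $t+1$ is regular. Write

$$\bar T_j=\min(T_j,t+1),\qquad \bar t_j=\min(t_j,t+1),\qquad d_j=|\bar T_j-\bar t_j|.$$

*Step 1: the order of events.* Apply (R1) at the time $\min(T_j,t)$. Since $\log m\le0$, this gives $\bar T_j\le(1+O(\eta))t_j$.

If $T_j\le t$, then $\log m_{T_j}\ge-O(\log N)$, and so $\varphi_j(T_j)\ge-2\eta T_j>-\kappa T_j$. Therefore

$$T_j\le t\quad\Longrightarrow\quad\varphi_j(T_j)=\rho(T_j-t_j)\ \text{ and }\ T_j=(1+O(\eta))t_j.\qquad[9]$$

For small $\eta$ we conclude the following. The traps that have opened by time $t$ are $1,2,\dots$, in this order, and each such trap $j$ opened after $t'_j$. For every $j$ we have $\bar T_{j-p}\le t'_j$. Also $d_j=0$ whenever $t_j\ge2t$.

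*Step 2: prices of the main cells.* The cell $L_j$ meets only itself, its anchor, $R_j$ and light cells. By [2], for all $s\ge t_0$,

$$\frac1{u_{s+1}}=\frac1\lambda+\frac{v_sm_s}{w}+O(\mu),\qquad \frac1{v_{s+1}}=\frac1\lambda+\frac{u_sm_s}{w}+O(\mu),\qquad[10]$$

with nonnegative error terms. By Lemma 7(d), $u_{t_0},v_{t_0}=\lambda+O(\mu)$. Hence $u_s,v_s=\lambda+O(\mu)$ for $s\le T_j$.

The numbers $f_s=u_sm_s/w$ and $v_sm_s/w$ are conditional probabilities. So $1/5\le u_s,v_s\le\lambda$ at all times. Subtracting the equations [10] gives

$$\frac1{u_{s+1}}-\frac1{v_{s+1}}=f_sv_s\Big(\frac1{u_s}-\frac1{v_s}\Big)+O(\mu).$$

Since $f_sv_s\le\lambda$, we have $v_s=u_s+O(\mu)$ at all times.

For $T_j\le s\le t$, (R3) gives $\alpha_s=u_s+O(\mu)$. By [5], $m_{s+1}=2u_sm_s(1+O(\mu))$. Together with [10] this yields

$$\frac1{f_{s+1}}=\Big(\frac1{2\lambda}\cdot\frac1{f_s}+\frac12\Big)(1+O(\mu)).$$

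Here $2\lambda>1$ and $1/f_{T_j}\le5/\mu$. So from time $T_j+O(\log N)$ until $t$ we have $f_s=2-1/\lambda+O(\mu)$, and therefore $u_s,v_s=\frac12+O(\mu)$.

*Step 3: growth factors.* By (R3), the first hypothesis of Lemma 8 holds for $L'_j$ up to time $t$, and for $R'_j$ up to time $\min(t,t'_j)$.

By [4], $\pi^0$ never increases, so $\pi^0\le1/2$. Since $u,u'\ge1/5$, we get $\alpha\ge1/10$. Hence $\pi^0$ is multiplied by at most $10/11$ in each cycle. The same holds for $\chi^0$ up to time $\min(t,t'_j)$. The bound on $\alpha$ also shows that, at all times $s\le t$, the factors for $\omega,\pi,\pi',\chi,\chi'$ lie in $[1/20,20]$ and the factor for $1-\pi$ is at most 20.

Call $s\le t$ *calm* if it lies in no interval $[T_i,T_i+\Delta']$ with $i\ge0$. By Step 2 and Lemma 8 we can choose $\Delta'=O(\log N)$ so that the following holds at a calm time $s$ in stage $i$. We have $u'_s=F_j(i)+O(\mu)$ and $\pi^0_s\le\mu$. If $s\le t'_j$, we also have $v'_s=G_j(i)+O(\mu)$ and $\chi^0_s\le\mu$.

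Now [3], [4] and [5] give four statements about a calm time $s$.

(i) Let $s<T_{j-p}$. By (R2), $\alpha=F_j(i)+O(\mu)$ and $\beta=G_j(i)+O(\mu)$. Up to $O(\mu)$, the factors for $m$, $\omega$, $\pi/\pi'$ and $\chi/\chi'$ are

$$e^{-\kappa},\qquad 1-2\xi,\qquad\frac{1-(-1)^i\delta}{1-2\xi},\qquad\frac{1+(-1)^i\delta}{1-2\xi}.$$

(ii) Let $T_{j-p}\le s<T_j$. If $s\le t'_j$, then $\beta=v+O(\mu)$, because $G_j(i)=\lambda$. If $s>t'_j$, then $\alpha=u+O(\mu)$, by (R3). In both cases the factor for $m$ is $e^\rho+O(\mu)$.

(iii) Let $T_{j-p}\le s\le t'_j$. The factor for $\omega$ is at most $e^\rho+O(\mu)$.

(iv) Let $s\ge T_{j-p}$. Then $u\ge\frac12-O(\mu)$ and $u'=\frac12-\delta+O(\mu)$. The factor for $\pi/(1-\pi)$ is at least

$$\frac{u+\beta}{u'+\beta}\ge\frac{u+1}{u'+1}\ge e^{\delta/2}.$$

By [9], only $O(1+\log(s/t_0))$ traps open before time $s$. When we add the logarithms of these factors up to time $s$, the times that are not calm and the terms $O(\mu)$ therefore cause a total error $O(\Gamma(s))$, where

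$$\Gamma(s)=\mu s+\big(1+\log(s/t_0)\big)\log N .$$

Since $\mu=N^{-2}$ and $t_j=\tau^jt_0$,

$$\Gamma(s)=O(s/M),\qquad\sum_{j=1}^N\Gamma(t_j)/t_j=O(1/M).\qquad[11]$$

*Step 4: condition (R1).* By Lemma 9, (i) and (ii), for $s\le\bar T_j$,

$$\log m_s=\varphi_j(t_0)-\kappa(s-t_0)+(\kappa+\rho)\max(s-\bar T_{j-p},0)+O(\Gamma(s)).$$

With $\bar t_{j-p}$ in place of $\bar T_{j-p}$, the main term is exactly $\varphi_j(s)$. Since $\kappa+\rho=K\rho$,

$$|\log m_s-\varphi_j(s)|\le K\rho\,d_{j-p}+O(\Gamma(s)).\qquad[12]$$

Take $s=\bar T_j\le2t_j$. If $\bar T_j>\bar t_j$, then $\bar t_j=t_j$, so $\varphi_j(s)\ge\rho d_j$, while $\log m_s\le0$. If $\bar T_j<\bar t_j$, then $T_j\le t$, so $\varphi_j(s)\le-\rho d_j$ by [9], while $\log m_s\ge-O(\log N)$. In both cases

$$d_j\le K d_{j-p}+O(\Gamma(t_j)).$$

For $j\le p$ we have $d_{j-p}=0$, and for $j>p$ we have $t_j=Kt_{j-p}$. Dividing by $t_j$, iterating and using [11] gives $d_j=O(t_j/M)$. Since $d_j=0$ for $t_j\ge2t$, a geometric sum gives

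$$\sum_jd_j=O(t/M).\qquad[13]$$

If $t+1\le T_j$, the right side of [12] at $s=t+1$ is thus $O(t/M)$. This proves (R1) for large $M$.

*Step 5: condition (R2).* Let $t+1\le T_{j-p}$, so that $j>p$ and $\bar T_N=\bar t_N=t+1$. By (i), the logarithm of the factor for $\pi/\pi'$ is, up to $O(\mu)$, the constant

$$\tfrac12\log(1-\delta^2)-\log(1-2\xi)\le-2\xi$$

plus $(-1)^i$ times a constant of absolute value at most 1.

The sum of the signs over the times $t_0,\dots,t$ is $\sum_{i<N}(-1)^i(\bar T_{i+1}-\bar T_i)$. By [13] it differs by $O(t/M)$ from $\sum_{i<N}(-1)^i(\bar t_{i+1}-\bar t_i)$. The lengths $t_{i+1}-t_i$ increase. So the latter sum is bounded in absolute value by the full length of the last interval that starts before $t+1$. This length is at most $(\tau-1)(t+1)\le\xi(t+1)$.

Initially $\log(\pi/\pi')\le-\kappa t_0/3+O(\log N)$, and $\kappa/3\ge2\xi$. Therefore

$$\log\pi_{t+1}\le\log(\pi_{t+1}/\pi'_{t+1})\le-\xi(t+1)+O(t/M)\le\log\nu .$$

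The same argument applies to $\chi$.

*Step 6: condition (R3).* Put $T=\bar T_{j-p}$. For $j>p$, Lemma 9 and (i) give $\log\omega_T\le-2\xi T+O(T/M)$. If $T=t+1$, then $j>p$ and $t+1\le t'_j$, and this estimate proves (R3).

Otherwise $T=T_{j-p}=(1+O(\eta))t_{j-p}$, and

$$\log\omega_T\le-\tfrac29H_j+O(\eta t_j),\qquad\log\pi_T\ge\log m_T\ge-H_j-O(\eta t_j).$$

The first estimate uses $\kappa\le9\xi$ if $j>p$, and Lemma 9 if $j\le p$. The second is (R1) at time $T$.

Suppose that $t+1\le t'_j$. By (iii), $\log\omega$ has grown since time $T$ by at most $H_j/10+O(\eta t_j)$. Hence

$$\log\omega_{t+1}\le-H_j/9+O(\eta t_j)\le\log\nu .$$

Suppose that $t+1>t'_j$. Then $t_j=O(t)$, and $H_j\le10\rho(t+1-t_{j-p})\le\frac\delta4(t+1-t_{j-p})$. By (iv),

$$\log\frac{\pi_{t+1}}{1-\pi_{t+1}}\ge-H_j+\frac\delta2(t+1-t_{j-p})-O(\eta t)\ge\frac\delta4(t+1-t_{j-p})-O(\eta t).$$

Here $t+1-t_{j-p}$ is at least a positive constant times $t$. So the right side is at least $\log(1/\nu)$, and (R3) holds.

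All times are therefore regular. The lemma now follows from Steps 1 and 2. ■

PROOF OF THEOREM 12. — Fix $M$ as in Lemma 11. The input set has two cliques. It is inconsistent, because different tables give $D$ different marginals.

In the shifted index, let $t=T_{N/2}$. For each $j>N/2$ choose a point of $L_j\cap R_j$ and add the mass $2\xi w$ to $Q_t$ at that point. Divide by $1+\xi wN$ to get a distribution $Q'$. Before this division no cell loses mass. By Lemma 11, the mass of each of the $N$ main cells concerned is multiplied by $1+2\xi\lambda+O(\mu)$. Using $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, we obtain

$$\begin{aligned}\psi(Q_t)-\psi(Q')&\ge wN\big(\log(1+2\xi\lambda)-O(\mu)\big)-\xi wN\\&\ge wN\big(2\xi^2(1-\lambda^2)-O(\mu)\big)\ \ge\ \frac{\xi^2}{2k}.\end{aligned}$$

Put $\varepsilon=\xi^2/(2k)$. Since $\psi$ never increases, the excess is at least $\varepsilon$ at the start and during the first $T_{N/2}-t_0+1$ cycles. By Lemma 11 this number is at least $\tau^{N/2}$ for large $N$.

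It remains to count binary variables. The number of variables in Section 4 is bounded, and each needs $N^{O(M)}$ values. Round the sizes up to powers of two with unused values, and encode each variable by bits. This takes at most $M'\log N$ bits, for a constant $M'$.

Given a large $n$, take the largest even $N$ with $M'\log N\le n$. Use any remaining bits to enlarge a variable of $A$, which is allowed because only a lower bound on its size was used. The common sample size is $N^{O(1)}\le e^{t_0}\le2^n$ for large $M$. Finally $N\ge e^{n/M'}-2$, so $\tau^{N/2}\ge2^{2^{\gamma n}}$ for a constant $\gamma>0$ and all large $n$. ■
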